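# Loss Bounds in Every Output Direction for Multidimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line linear regression with $n$ inputs and $k$ outputs, and ask for one sequence of predictions that is good for every linear combination of the outputs. Gradient descent provides this automatically, but with a loss linear in $n$. The exponentiated gradient algorithm learns any one combination with loss $O(\log n)$, but when it is applied row by row, some combination can suffer a loss linear in $k$. We show that on noise-free data the optimal loss $O(\log n)$ is attainable for all combinations at once, whatever the value of $k$. This proof is nonconstructive, and we also give an explicit algorithm with loss $O(\log n+\log^2k)$. The explicit algorithm has two ingredients. The first is a parameterization function that couples the outputs. It replaces the term $k\log n$ in the relative loss bounds for matching loss functions by $k+\log n$. The second is a general reduction from many outputs to one. It loses a factor $O(\log^2k)$, and we show that no general reduction loses less.

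**Keywords:** on-line prediction, relative loss bounds, multidimensional outputs, exponentiated gradient, matrix martingales

## 1. Introduction

In on-line regression, an algorithm $A$ receives at trial $t$ an input $x_t\in\mathbf R^n$, makes a prediction $\hat y_t\in\mathbf R^k$, and then sees the desired output $y_t\in\mathbf R^k$. Its performance on a trial sequence $S=((x_1,y_1),\dots,(x_\ell,y_\ell))$ is usually summarized by one number, such as the total square loss. A user of the predictions may, however, care only about one linear combination $v\cdot y_t$, such as the sum of the outputs or the difference of two of them. The algorithm need not know which one. The losses of all such users are recorded in the *loss matrix*

$$\mathrm{Err}(A,S)=\sum_{t=1}^{\ell}(y_t-\hat y_t)(y_t-\hat y_t)^{\mathrm T}.\tag{1}$$

For a unit vector $v$, the *loss in direction* $v$ is $v^{\mathrm T}\mathrm{Err}(A,S)v$. The trace of (1) is the total square loss, and its largest eigenvalue is the loss in the worst direction.

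Kivinen and Warmuth (2001) treat multidimensional outputs with their *general additive algorithm*. It keeps a parameter matrix $\Theta_t\in\mathbf R^{k\times n}$, which it updates by

$$\Theta_{t+1}=\Theta_t-\eta(\hat y_t-y_t)x_t^{\mathrm T}.\tag{2}$$

The weight matrix is obtained by applying a parameterization function to each row of $\Theta_t$. The identity function gives gradient descent, and the softmax function gives the exponentiated gradient (EG) algorithm (Kivinen & Warmuth, 1997). One analysis covers the total loss of both. In terms of the loss matrix, though, the two algorithms are quite different. Gradient descent is linear in the outputs, so $v\cdot\hat y_t$ is exactly what it would have predicted had it been run on the outputs $v\cdot y_t$ alone. The EG algorithm has no such property.

To make the question precise, suppose that $x_t\in[-1,1]^n$ and $y_t=\Omega x_t$ for a weight matrix $\Omega$ with

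$$\|\Omega^{\mathrm T}v\|_1\le U\quad\text{for all unit vectors }v.\tag{3}$$

Each user could then run a private copy of EG and have loss $O(U^2\ln n)$. The resulting predictions are nonlinear in $v$, so they are not the components of any one vector. *Can a single prediction vector serve all the users equally well?* We have not found this question in the literature.

We show that, up to a constant factor, it can. The following table gives the orders of the bounds for noise-free data, with $U=1$ and $2\le k\le n$.

| Algorithm | Worst direction | Total loss |
|---|---|---|
| Gradient descent | $n$ | $n$ |
| Row-wise EG, or group norm regularization | $k\ln n$ | $k\ln n$ |
| Coupled additive algorithm (Theorem 4) | $k+\ln n$ | $k+\ln n$ |
| Cascade algorithm (Theorem 3) | $\ln n+\ln^2k$ | |
| Minimax algorithm (Theorem 3) | $\ln n$ | |
| Lower bound for all algorithms | $\ln n$ | $k+\ln n$ |

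The question also makes sense without linear models. Suppose only that each direction on its own can be predicted with loss at most $M$. We show that all directions can then be predicted together with loss $O(M\log^2k)$, and that this factor cannot be improved in general.

The closest earlier bounds we know are those of Kakade, Shalev-Shwartz, and Tewari (2012). They couple the outputs through the group norm $\|\Omega\|_{2,1}$, the sum of the Euclidean norms of the columns, and obtain a complexity term of order $\|\Omega\|_{2,1}^2\ln n$. Theorem 4 replaces this by $\|\Omega\|_{2,1}^2+U^2\ln n$. Here one can always take $U\le\|\Omega\|_{2,1}$, and sometimes $U=\|\Omega\|_{2,1}/\sqrt k$. In batch learning, under assumptions on the noise and the inputs, Lounici, Pontil, Tsybakov, and van de Geer (2009) found a related effect: the logarithm of $n$ ceases to matter when there are many tasks. Methods for meeting many on-line objectives at once are given by Lee, Noarov, Pai, and Roth (2022), Farina and Perdomo (2026), and Hu, Tian, and Yang (2026). Their regret terms grow with the length of the sequence, whereas our bounds do not depend on it.

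Section 2 fixes notation and gives examples, including the lower bounds in the table. Section 3 describes the two explicit algorithms. Section 4 states and proves the loss bounds, and Appendix A shows that the factor $\log^2k$ is necessary. The sources of the techniques are given where they are used.

## 2. Loss matrices

We write $|\cdot|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the positive semidefinite order. Algorithms are deterministic, and we assume $n\ge2$ and $U>0$.

By duality, condition (3) says that $|\Omega x|\le U$ for all $x\in[-1,1]^n$. Thus it is the direct analogue of the condition $\|\omega\|_1\le U$ for one output. Let $\mathrm{Err}(\Omega,S)$ be the loss matrix of the predictions $\Omega x_t$. We denote by $\mathcal S(U,K)$ the set of finite trial sequences with inputs in $[-1,1]^n$ for which some $\Omega$ satisfies (3) and $\|\mathrm{Err}(\Omega,S)\|\le K$. On these sequences $|y_t|\le U+\sqrt K$.

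*Example 1.* Let $y_t=\Omega x_t$ and $|x_t|\le X$. Consider gradient descent from the zero matrix with $\eta=1/X^2$. The one-dimensional bound of Cesa-Bianchi, Long, and Warmuth (1996) applies in each direction, so the loss matrix is at most $X^2\Omega\Omega^{\mathrm T}$. On $\mathcal S(U,0)$ this gives the bound $nU^2$ for the worst direction. The same bound holds for the trace, since averaging $|\Omega x|^2$ over sign vectors gives $\|\Omega\|_F\le U$.

*Example 2.* We give three lower bounds on $\mathcal S(1,0)$. They adapt standard constructions for one output (Kivinen & Warmuth, 1997).

First let $n=2^d$, and let $\beta_j(i)\in\{-1,1\}$ be the $j$th bit of the index $i$. Let $\Omega$ have a single nonzero entry, equal to 1, in the first row and a random column $i^*$. For the inputs $x_{t,i}=\beta_t(i)$, $t\le d$, the first output is a fresh random sign at each trial. Hence every algorithm can be forced to have loss at least $\log_2n$ in one direction.

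Next let $n=k$, let $H$ be a $k\times k$ Hadamard matrix, and let $\Omega=DH/k$ for a diagonal matrix $D$ of random signs. Then $|\Omega x|=|x|/\sqrt k$, so (3) holds with $U=1$, while $\|\Omega\|_{2,1}=\sqrt k$. With the rows of $H$ as inputs, the outputs are the basis vectors with random signs. The expected total loss is therefore at least $k$. The columns $v$ of $DH/\sqrt k$ are orthonormal and have $\|\Omega^{\mathrm T}v\|_1^2=1/k$, yet one of them can be made to have loss at least 1. So a bound that is independent of $k$ must use $U$, and cannot use $\|\Omega^{\mathrm T}v\|_1$ separately for each $v$.

Finally let $n=k2^d$, and index the inputs by pairs $(l,i)$. Let $\Omega$ equal $H/k$ on the columns with $i=i^*$ and zero elsewhere. For each $a\le k$ and $j\le d$, present the input with components $H_{al}\beta_j(i)$. The output is $\beta_j(i^*)$ in coordinate $a$ and zero elsewhere. A learner that sees only the $a$th output must find $i^*$ by itself. Hence any algorithm that treats the outputs separately can be forced to have total loss $k\log_2(n/k)$.

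*Example 3.* Row-wise EG can have a loss of order $k$ in a single direction. With positive and negative weights and $U=1$, a row $\theta$ of parameters gives the weights $\sinh\theta_i/\sum_j\cosh\theta_j$. Start from zero, and let $0<\eta\le1$. Let $k\ge4$ be a power of two, $n=k+k^2$, and $\Omega=[H/k,\ 0]$. Divide the irrelevant inputs into $k$ blocks of size $k$.

Let $x^a$ consist of the $a$th row of $H$, followed by ones on block $a$ and zeros on the other blocks. Its output is the $a$th basis vector. While only such inputs are presented, row $a$ of the parameters has the form $sx^a$. This row correctly predicts zero on $x^{a'}$ for $a'\ne a$. On $x^a$ it predicts
$$\frac{2k\sinh s}{2k\cosh s+n-2k}.$$
Repeat each $x^a$ until this value is at least $1/2$. Then $\tanh s\ge1/2$, and each row has total weight at least $1/4$ on its own block.

Now present $k/4$ times the input that equals $k^{-1/2}$ on all the blocks and zero elsewhere. The desired output is zero. Each trial lowers the parameters of a row on its own block by at most $1/k$. Since $\sinh(s-1/4)\ge(\sinh s)/2$, the weight of that block stays above $1/8$. The loss in direction $(1,\dots,1)/\sqrt k$ is thus at least $k/256$, although $\ln n=O(\ln k)$. All the predictions lie in the unit ball, so clipping them would not help.

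We use condition (3) through the following representation of the columns $\omega_1,\dots,\omega_n$ of $\Omega$. From here on, $\gamma=\sqrt\pi\,U$.

**Proposition 1.** *If $\Omega$ satisfies (3), there are a probability vector $\lambda$ and vectors $u_i\in\mathbf R^k$ such that*

$$\omega_i=\gamma\lambda_iu_i,\qquad\sum_i\lambda_iu_iu_i^{\mathrm T}\preceq I,\qquad\gamma^2\sum_i\lambda_i|u_i|^2\le2\|\Omega\|_{2,1}^2.\tag{4}$$

**Proof:** The little Grothendieck theorem (Pisier, 2012, Section 5) states that if $|\Omega x|\le U\|x\|_\infty$ for all $x$, then some probability vector $\mu$ satisfies $|\Omega x|^2\le(\pi/2)U^2\sum_i\mu_ix_i^2$ for all $x$. Hence $\omega_i=0$ when $\mu_i=0$, and $\sum_i\omega_i\omega_i^{\mathrm T}/\mu_i\preceq(\gamma^2/2)I$. We may assume $\Omega\ne0$. Take $\lambda_i=(\mu_i+|\omega_i|/\|\Omega\|_{2,1})/2$ and $u_i=\omega_i/(\gamma\lambda_i)$, with $0/0=0$. □

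We also need the inequality

$$e^{s-s^2/2}\le1+s+s^2/2\qquad(s\in\mathbf R).\tag{5}$$

It holds because $\ln(1+s+s^2/2)-s+s^2/2$ vanishes at zero and its derivative has the sign of $s$.

## 3. Two algorithms with coupled outputs

Example 2 shows that the outputs must share what they learn about the inputs. We keep the update (2), but use a parameterization function that acts on the whole matrix. Let $\theta_1,\dots,\theta_n$ be the columns of $\Theta$, and define the potential

$$P(\Theta)=\min_{Z\succeq I}\left\{\ln\Big(\frac1n\sum_{i=1}^n\exp\big(\tfrac12\gamma^2\theta_i^{\mathrm T}Z^{-1}\theta_i\big)\Big)+\frac12\operatorname{tr}(Z-I)\right\}.\tag{6}$$

The expression in braces is jointly convex in $\Theta$ and the $k\times k$ matrix $Z$, and the minimum is attained. For a minimizing $Z$, let $\Psi(\Theta)$ have the columns $\gamma\lambda_iu_i$, where

$$u_i=\gamma Z^{-1}\theta_i,\qquad\lambda_i=\frac{\exp(\frac12\gamma^2\theta_i^{\mathrm T}Z^{-1}\theta_i)}{\sum_j\exp(\frac12\gamma^2\theta_j^{\mathrm T}Z^{-1}\theta_j)}.\tag{7}$$

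Thus one softmax function, common to all the outputs, decides which inputs are relevant. The matrix $Z$ is a Lagrange multiplier that enforces the second condition in (4).

Given a transfer function $\phi$, the *coupled additive algorithm* CA starts with $\Theta_1=0$, predicts $\hat y_t=\phi(\Psi(\Theta_t)x_t)$, and updates by (2). Its analysis uses the quantities

$$b=4\gamma^2,\qquad R(\Omega)=\ln n+\min\{k/2,\ \|\Omega\|_{2,1}^2/\gamma^2\}.$$

**Proposition 2.** *We have $P(0)=0$. For all $\Theta$, all $\Omega$ satisfying (3), all $g\in\mathbf R^k$ and all $x\in[-1,1]^n$,*

$$P(\Theta)\ge\langle\Theta,\Omega\rangle-R(\Omega),\tag{8}$$

$$P(\Theta+gx^{\mathrm T})\le P(\Theta)+g\cdot\Psi(\Theta)x+\tfrac12b|g|^2.\tag{9}$$

**Proof:** The first claim is clear. Let $\lambda^*$ and $u_i^*$ represent $\Omega$ as in (4). For any $Z\succeq I$, the logarithm in (6) is at least
$$\sum_i\lambda_i^*\big(\gamma u_i^*\cdot\theta_i-\tfrac12u_i^{*\mathrm T}Zu_i^*\big)-\ln n\ \ge\ \langle\Theta,\Omega\rangle-\frac12\sum_i\lambda_i^*|u_i^*|^2-\frac12\operatorname{tr}(Z-I)-\ln n.$$
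The last two conditions in (4) now give (8).

For (9), let $Z$, $\lambda$ and $u_i$ be as in (7). The gradient of the expression in (6) with respect to $Z$ is $(I-\sum_i\lambda_iu_iu_i^{\mathrm T})/2$. Adding a positive semidefinite matrix to $Z$ is always feasible, so $\sum_i\lambda_iu_iu_i^{\mathrm T}\preceq I$.

Put $h=\gamma g$, and bound $P(\Theta+gx^{\mathrm T})$ by using $Z'=Z+hh^{\mathrm T}$ in (6). The trace term grows by $|h|^2/2$. For the other term, use the identity
$$\exp(\tfrac12a^{\mathrm T}Z^{-1}a)=(2\pi)^{-k/2}(\det Z)^{1/2}\int\exp(z\cdot a-\tfrac12z^{\mathrm T}Zz)\,dz.$$
It shows that the sum in (6) is multiplied by
$$(\det Z'/\det Z)^{1/2}\ \mathrm E\exp\big(x_i\,h\cdot z-\tfrac12(h\cdot z)^2\big).$$
Here $i$ is drawn from $\lambda$, and $z$ is then Gaussian with mean $u_i$ and covariance $Z^{-1}$. The first factor is at most $(1+|h|^2)^{1/2}$. Since $\mathrm E(h\cdot z)^2\le2|h|^2$, inequality (5) bounds the second by $1+g\cdot\Psi(\Theta)x+|h|^2$. Taking logarithms, the total increase is at most $g\cdot\Psi(\Theta)x+2|h|^2$. □

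As $P$ is convex, (9) shows that $\Psi(\Theta)$ is its only subgradient at $\Theta$. Hence $\Psi=\nabla P$, and $\Psi$ does not depend on the choice of the minimizer.

Our second algorithm turns bounds on the total loss into a bound for the worst direction. If the total loss in a $k$-dimensional space is $O(k)$, then the loss can exceed a large constant in at most $k/2$ dimensions. We hand these dimensions over to a second learner, which hands at most $k/4$ of them to a third, and so on. The difficulty is that the eigenvectors of a loss matrix keep moving, while a dimension that has been handed over must stay fixed. We therefore select the dimensions by a barrier function, as in Batson, Spielman, and Srivastava (2012). The nested subspaces are in the spirit of the projections of Cuculescu (1971).

Let $J=\lfloor\log_2k\rfloor$. The *cascade algorithm* (figure 1) is given a bound $Y\ge|y_t|$ and positive thresholds $\tau_j\ge16Y^2$ for $j=0,\dots,J$. Level $j$ has a growing list of orthonormal vectors, whose span is $V_j$. It also has a *base learner*, which predicts the projection of $y_t$ onto the current $V_j$. We always have $V_{j+1}\subseteq V_j$. Let $N_j$ be the orthogonal complement of $V_{j+1}$ in $V_j$, and let $\Pi_j$ be the projection onto $N_j$.

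---

**Initialize** list 0 as an orthonormal basis of $\mathbf R^k$, lists $1,\dots,J+1$ as empty, and the matrices $F_0,\dots,F_J$ as zero.

**Repeat** for $t=1,\dots,\ell$:

- Get the prediction of each base learner and project it onto the ball of radius $Y$. Call the result $p_j\in V_j$.
- Predict $\hat y_t=\sum_{j\le J}\Pi_jp_j$ and receive $y_t$.
- For each $j$, put $f_j=\Pi_j(y_t-p_j)$ and add $f_jf_j^{\mathrm T}$ to $F_j$.
- For $j=0,\dots,J$, let $C_j$ denote the restriction of $\Pi_j(I-F_j/\tau_j)^{-1}$ to the current $N_j$. While $C_j$ has an eigenvalue greater than 2, append a corresponding unit eigenvector to list $j+1$.

*Figure 1.* The cascade algorithm.

---

## 4. Loss bounds

We first state and discuss the three theorems, and then prove them. Below, $C$ denotes an absolute constant.

**Theorem 3.** *For all $n$, $k$, $U$ and $K\ge0$ there is an algorithm $A$ such that every $S\in\mathcal S(U,K)$ satisfies*

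$$\|\mathrm{Err}(A,S)\|\le C\big(U^2\ln n+(U^2+K)\ln(2k)\big).\tag{10}$$

*For $K=0$ the bound $CU^2\ln n$ is attainable for every $k$. The cascade algorithm, with base learners that use the parameterization (7), achieves*

$$\|\mathrm{Err}(A,S)\|\le C\big(U^2\ln n+(U^2+K)\ln^2(2k)\big).\tag{11}$$

By Example 2, the minimax loss in the worst direction on $\mathcal S(U,0)$ is therefore of order $U^2\ln n$, the same as with one output. The explicit algorithm attains this order when $\ln k=O(\sqrt{\ln n})$. Note also that $K$ bounds the noise in each direction, so the total loss of the comparison matrix may be as large as $kK$.

For the second theorem, let $L_\phi$ be the matching loss of the transfer function $\phi$ (Kivinen & Warmuth, 2001). We use only that $L_\phi(y,\phi(a))$ is convex in $a$ with gradient $\phi(a)-y$. Let $c$ satisfy $|y-\hat y|^2\le2cL_\phi(y,\hat y)$. One may take $c=1$ for both the identity function and the softmax function. We write $\mathrm{Loss}_\phi$ for the total matching loss.

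**Theorem 4.** *Let the inputs of $S$ lie in $[-1,1]^n$, and let $0<\eta<1/(bc)$. For every $\Omega$ satisfying (3),*

$$\mathrm{Loss}_\phi(\mathrm{CA},S)\le\frac{\mathrm{Loss}_\phi(\Omega,S)+R(\Omega)/\eta}{1-bc\eta}.\tag{12}$$

*In particular, $\eta=1/(2bc)$ gives*
$$\mathrm{Loss}_\phi(\mathrm{CA},S)\le2\,\mathrm{Loss}_\phi(\Omega,S)+16c\Big(\pi U^2\ln n+\min\{\pi U^2k/2,\ \|\Omega\|_{2,1}^2\}\Big).$$

Bound (12) has the form of Lemma 5 of Kivinen and Warmuth (2001), so their finer tuning of $\eta$ applies here too and gives leading constant 1. By Example 2, the order $U^2(k+\ln n)$ is optimal for the square loss when $k\le n$, and it cannot in general be attained by treating the rows separately.

**Theorem 5.** *Let $\mathcal S$ be any set of finite trial sequences with outputs in $\mathbf R^k$, and let $M>0$. Suppose that for each unit vector $v$, some algorithm predicts $v\cdot y_t$ with total square loss at most $M$ on every sequence in $\mathcal S$. Then one algorithm $A$ achieves*
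$$\|\mathrm{Err}(A,S)\|\le64M(1+\log_2k)^2\quad\text{for all }S\in\mathcal S.$$
*Conversely, for every $k$ there is such a set $\mathcal S$ on which no algorithm has a bound below $M(\ln k)^2/C$.*

We begin the proofs with the usual potential argument.

**Lemma 6.** *Let $g_t\in\mathbf R^k$ and $x_t\in[-1,1]^n$ be arbitrary. Put $\Theta_1=0$, $\Theta_{t+1}=\Theta_t-\eta g_tx_t^{\mathrm T}$ and $\hat a_t=\Psi(\Theta_t)x_t$. For every $\Omega$ satisfying (3),*
$$\sum_tg_t\cdot(\hat a_t-\Omega x_t)\le\frac{R(\Omega)}\eta+\frac{b\eta}2\sum_t|g_t|^2.$$

**Proof:** Summing (9) gives $P(\Theta_{\ell+1})\le-\eta\sum_tg_t\cdot\hat a_t+(b\eta^2/2)\sum_t|g_t|^2$. By (8), $P(\Theta_{\ell+1})\ge-\eta\sum_tg_t\cdot\Omega x_t-R(\Omega)$. □

**Proof of Theorem 4.** Take $g_t=\hat y_t-y_t$ in Lemma 6. By convexity, the left-hand side is at least $\mathrm{Loss}_\phi(\mathrm{CA},S)-\mathrm{Loss}_\phi(\Omega,S)$. Also $\sum_t|g_t|^2\le2c\,\mathrm{Loss}_\phi(\mathrm{CA},S)$. Rearranging gives (12). □

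**Lemma 7.** *Suppose that base learner $j$ has total square loss at most $\tau_jk2^{-j}/12$ as long as its list has at most $k2^{-j}$ vectors. Then list $j$ never exceeds this size, and the loss matrix of the cascade has norm at most $(\sum_{j\le J}\sqrt{\tau_j})^2$.*

**Proof:** We use induction on $j$. List 0 has $k$ vectors. Assume the size bound for list $j$, and drop the index $j$ from $C_j$, $F_j$, $f_j$ and $\tau_j$.

We claim that $F\prec\tau I$ and $I\preceq C\preceq2I$ at the start of each trial. This holds initially. Since $f\in N_j$ and $|f|\le2Y$, we have
$$f^{\mathrm T}(I-F/\tau)^{-1}f=f^{\mathrm T}Cf\le2|f|^2\le\tau/2.$$
Hence $F+ff^{\mathrm T}\prec\tau I$, and the last step of the trial restores $C\preceq2I$.

Now follow $\ln\det C$, which we take to be zero when $N_j=\{0\}$. It starts at zero, is never negative, and can change in three ways.

- When $ff^{\mathrm T}$ is added to $F$, the Sherman–Morrison formula replaces $C$ by $C+Cff^{\mathrm T}C/(\tau-f^{\mathrm T}Cf)$. This raises $\ln\det C$ by at most $4|f|^2/\tau$.
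- A vector appended to list $j$ is orthogonal to the range of $F$. It gives $C$ a new eigenvalue 1 and leaves the determinant unchanged.
- A vector appended to list $j+1$ removes from $C$ an eigenvalue greater than 2.

Clipping and projecting do not increase the error of the base learner, so $\sum_t|f|^2\le\tau k2^{-j}/12$. List $j+1$ therefore receives at most $k2^{-j}/(3\ln2)<k2^{-j-1}$ vectors. This completes the induction.

In particular, list $J+1$ stays empty, and so $y_t-\hat y_t=\sum_jf_j$ at each trial. The $k\times\ell$ matrix whose columns are the successive values of $f_j$ has norm $\|F_j\|^{1/2}\le\sqrt{\tau_j}$. The claim follows from the triangle inequality. □

**Proof of Theorem 5.** At trial $t$, choose an output $y_t^\circ$ that is possible in $\mathcal S$ given the past and $x_t$. The prediction of the algorithm for $v$ is within $\sqrt M$ of both $v\cdot y_t$ and $v\cdot y_t^\circ$. As $v$ is arbitrary, $|y_t-y_t^\circ|\le2\sqrt M$.

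Run the cascade on the outputs $y_t-y_t^\circ$, with $Y=2\sqrt M$ and $\tau_j=64M$, and add $y_t^\circ$ to its predictions. For each vector $v$ on its list, a base learner runs the algorithm for $v$ from the beginning of the sequence and subtracts $v\cdot y_t^\circ$. Its loss is at most $Mk2^{-j}$, so Lemma 7 applies. The converse is proved in Appendix A. □

For (10) we shall let the trial sequence be random. The worst direction $v$ then depends on the whole sequence, and what is known about it at a given time is described by the conditional expectation of $vv^{\mathrm T}$. The next lemma dominates such a matrix martingale by the square of another martingale, at a cost of order $\ln k$. The matrix $L$ in its proof is, up to scale, the symmetric logarithmic derivative of quantum estimation, and the step $LB$ is that of the parallel transport of Uhlmann (1986).

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs, and let $\mathrm E_j$ denote the expectation given the first $j$ of them.

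**Lemma 8.** *Let $\rho_0,\dots,\rho_N$ be a martingale of positive definite $k\times k$ matrices of trace 1. There are adapted matrices $B_j$ and $M_j$ of size $k\times k(N+1)$, zero outside their first $k(j+1)$ columns, such that $(M_j)$ is a martingale with $M_0=B_0$ and the following hold.*

*(i) For all $i\le j$ we have $(B_i+M_j-M_i)B_j^{\mathrm T}=\rho_j$. In particular, $B_jB_j^{\mathrm T}=M_jB_j^{\mathrm T}=\rho_j$.*

*(ii) $\mathrm E\|M_N\|_F^2\le1+\frac12\ln k$.*

*(iii) If $r$ is determined by the first $j$ signs and is zero outside its first $k(j+1)$ coordinates, then $\mathrm E_j|(M_N-M_j)r|^2\le9|r|^2$.*

**Proof:** Put $M_0=B_0=[\rho_0^{1/2},\ 0]$. Consider one step. We omit the indices, use primes for the new values, and write $\varepsilon$ for the new sign. Since $\rho$ is positive definite, there is a unique symmetric matrix $L$, determined before the step, such that
$$\rho'=\rho+\varepsilon(L\rho+\rho L).$$
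In an eigenbasis of $L$, with eigenvalues $l_a$, we have $\rho'_{aa}=\rho_{aa}(1+2\varepsilon l_a)$. This is positive for both signs, so $\|L\|<1/2$. Thus $T=I+\varepsilon L$ is invertible, and

$$\rho'=T\rho T-L\rho L.\tag{13}$$

Define
$$M'=M+\varepsilon LB,\qquad B'=\rho'T^{-1}\rho^{-1}B+D,$$
where $D$ occupies the next $k$ unused columns and $DD^{\mathrm T}=\rho'-\rho'(T\rho T)^{-1}\rho'$. The last matrix is positive semidefinite because $\rho'\preceq T\rho T$.

*Proof of (i).* From $BB^{\mathrm T}=\rho$ and $BD^{\mathrm T}=0$ we get $B'B'^{\mathrm T}=\rho'$. Suppose that $G=B_i+M-M_i$ satisfies $GB^{\mathrm T}=\rho$. Then $G'=G+\varepsilon LB$ satisfies $G'B^{\mathrm T}=T\rho$ and $G'D^{\mathrm T}=0$. Hence $G'B'^{\mathrm T}=\rho'$.

*Proof of (ii).* The step raises the expectation of $\|M\|_F^2$ by $\operatorname{tr}(L\rho L)$. It lowers the expectation of the entropy $-\operatorname{tr}(\rho\ln\rho)$ by $\mathrm E_\varepsilon\operatorname{tr}\rho'(\ln\rho'-\ln\rho)$. The relative entropy of two such matrices is at least that of their diagonals in any orthonormal basis (Lindblad, 1975). In the eigenbasis of $L$, the decrease is therefore at least
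$$\sum_a\rho_{aa}\,\mathrm E_\varepsilon\big[(1+2\varepsilon l_a)\ln(1+2\varepsilon l_a)\big]\ge2\sum_a\rho_{aa}l_a^2=2\operatorname{tr}(L\rho L).$$
The entropy lies in $[0,\ln k]$ and $\|M_0\|_F^2=1$, so (ii) follows.

*Proof of (iii).* From time $j$ on, put $w=Br$, $\zeta=\rho^{-1}w$ and $q=\zeta^{\mathrm T}\rho\zeta$. Then $|w|^2\le q\le|r|^2$, because $\rho\preceq I$ and $B^{\mathrm T}\rho^{-1}B$ is an orthogonal projection. As $Dr=0$, we have $\zeta'=T^{-1}\zeta$. Writing $s=|\rho^{1/2}L\zeta'|$, we get from (13) that
$$q'=q-s^2,\qquad w'=Tw-L\rho L\zeta'.$$
Now $|LTw|=|TLw|\le\frac32|Lw|$ and $|\rho L\zeta'|\le s$. Hence
$$|w'|^2\ge|Tw|^2-3|Lw|s\ge|Tw|^2-\tfrac12|Lw|^2-\tfrac92s^2.$$
Also $\mathrm E_\varepsilon|Tw|^2=|w|^2+|Lw|^2$. So the quantity $9q-2|w|^2$, which lies in $[0,9|r|^2]$, decreases in expectation by at least $|Lw|^2$. The martingale $Mr$ has increments $\varepsilon Lw$, and (iii) follows. □

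**Proof of Theorem 3.** Put $Y=U+\sqrt K$ and $\xi_t=y_t-\Omega x_t$.

*The cascade.* Base learner $j$ runs the procedure of Lemma 6 with $m=\lfloor k2^{-j}\rfloor$ rows and $\eta=1/(2b)$. Once its list has an $a$th vector $v_a$, it uses $\hat a_{t,a}$ to predict $v_a\cdot y_t$ and sets $g_{t,a}=\hat a_{t,a}-v_a\cdot y_t$. Until then it sets $g_{t,a}=0$. Its loss is $\sum_t|g_t|^2$.

Let $V$ be the $k\times m$ matrix formed by the final list, padded with zero columns. Then $V^{\mathrm T}\Omega$ satisfies (3), and
$$g_t\cdot(\hat a_t-V^{\mathrm T}\Omega x_t)=|g_t|^2+g_t\cdot V^{\mathrm T}\xi_t\ge\tfrac12\big(|g_t|^2-|V^{\mathrm T}\xi_t|^2\big).$$
Since $\sum_t|V^{\mathrm T}\xi_t|^2\le mK$, Lemma 6 gives $\sum_t|g_t|^2\le(2K+4b)m+8b\ln n$. Thus Lemma 7 applies with
$$\tau_j=16Y^2+24K+48b+96b\,(2^j/k)\ln n.$$
The last term is geometric in $j$, so $\sum_j\sqrt{\tau_j}=O(Y\ln(2k)+U\sqrt{\ln n})$. This proves (11).

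*Reduction of (10) to random sequences.* We use minimax duality, in the manner of Abernethy, Agarwal, Bartlett, and Rakhlin (2009). Consider algorithms that predict in the ball of radius $Y$. They form a product of balls, one for each history, and this product is compact and convex. For each $S$, the cost $\|\mathrm{Err}(A,S)\|$ is continuous and convex in $A$. By compactness it suffices to prove (10) for each finite subset of $\mathcal S(U,K)$. By appending trials $(0,0)$ we may give its members equal length.

By the minimax theorem, it now suffices to bound the best expected cost for each distribution on this finite set. The best expected cost is continuous in the distribution. We may therefore assume that the conditional probabilities of each input and each output, given all that precedes it, are dyadic rationals. The sequence can then be generated from $N$ fair signs, with a fresh block of signs for each input and each output.

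Let $\sigma_t$ and $\sigma_t'$ be the numbers of signs used once $x_t$ and $y_t$, respectively, have been generated. We predict $\hat y_t=\mathrm E_{\sigma_t}y_t$, which is a function of the observed history. The errors $e_t=y_t-\hat y_t$ satisfy $|e_t|\le2Y$.

*The worst direction.* For each sequence, fix a comparison matrix $\Omega$, its representation (4), and a unit eigenvector $v$ for the largest eigenvalue of $\sum_te_te_t^{\mathrm T}$. Apply Lemma 8 to $\rho_j=\frac12(\mathrm E_jvv^{\mathrm T}+I/k)$, and write
$$M=M_N,\qquad\Delta_t=M_{\sigma_t'}-M_{\sigma_t},\qquad r_t=B_{\sigma_t}^{\mathrm T}e_t,$$
$$Q=\mathrm E\sum_t|r_t|^2,\qquad\Lambda=1+\tfrac12\ln k.$$
Then $\mathrm E_{\sigma_t}r_t=0$ and $|r_t|\le2Y$. By (ii), $\mathrm E\sum_t\|\Delta_t\|_F^2\le\mathrm E\|M\|_F^2\le\Lambda$. By (i), $M_{\sigma_t}r_t=\rho_{\sigma_t}e_t$, so

$$e_t\cdot M_{\sigma_t}r_t=|r_t|^2,\qquad|M_{\sigma_t}r_t|\le|r_t|.\tag{14}$$

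Again by (i), the matrix $G=B_{\sigma_t}+\Delta_t$ satisfies $(G-B_{\sigma_t'})B_{\sigma_t'}^{\mathrm T}=0$, and hence $\rho_{\sigma_t'}\preceq GG^{\mathrm T}$. The expected cost is therefore

$$\mathrm E\sum_t(v\cdot e_t)^2\le2\,\mathrm E\sum_te_t^{\mathrm T}\rho_{\sigma_t'}e_t\le2\,\mathrm E\sum_t|r_t+\Delta_t^{\mathrm T}e_t|^2\le4Q+16Y^2\Lambda.\tag{15}$$

*Bounding $Q$.* By the martingale property and (14), $\mathrm E[e_t\cdot Mr_t]=\mathrm E|r_t|^2+\mathrm E[e_t\cdot\Delta_tr_t]$. The Cauchy–Schwarz inequality then gives

$$Q\le\mathrm E\sum_t(\Omega x_t+\xi_t-\hat y_t)\cdot Mr_t+2Y\sqrt{\Lambda Q}.\tag{16}$$

Since $\sum_t|M^{\mathrm T}\xi_t|^2\le K\|M\|_F^2$, the terms with $\xi_t$ contribute at most $\sqrt{K\Lambda Q}$. The terms with $\hat y_t$ sum to $-\langle M,\sum_t\hat y_tr_t^{\mathrm T}\rangle$. The matrices $\hat y_tr_t^{\mathrm T}$ are martingale differences, so these terms contribute at most $Y\sqrt{\Lambda Q}$.

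For the remaining terms, put $\kappa=168\gamma^2$ and
$$h_i=\sum_tx_{t,i}r_t,\qquad W=\kappa I+\sum_t\big(r_tr_t^{\mathrm T}+\mathrm E_{\sigma_t}r_tr_t^{\mathrm T}\big).$$
By (4) and the Cauchy–Schwarz inequality,

$$\sum_t\Omega x_t\cdot Mr_t=\gamma\sum_i\lambda_i(M^{\mathrm T}u_i)\cdot h_i\le\gamma\sqrt{\operatorname{tr}(MWM^{\mathrm T})}\,\sqrt{\max_ih_i^{\mathrm T}W^{-1}h_i}.\tag{17}$$

We bound the expectations of the two quantities under the square roots. Part (iii) at time $\sigma_t'$, together with (14), gives
$$\mathrm E_{\sigma_t'}|Mr_t|^2\le|M_{\sigma_t}r_t+\Delta_tr_t|^2+9|r_t|^2\le11|r_t|^2+8Y^2\|\Delta_t\|_F^2.$$
Next condition on the first $\sigma_t$ signs, and let $r$ be any fixed possible value of $r_t$. Part (iii) at time $\sigma_t$ and (14) give $\mathrm E_{\sigma_t}|Mr|^2\le10|r|^2$. Averaging this over $r$ handles the term $\mathrm E_{\sigma_t}r_tr_t^{\mathrm T}$ of $W$. Altogether,

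$$\mathrm E\operatorname{tr}(MWM^{\mathrm T})\le21Q+(8Y^2+\kappa)\Lambda.\tag{18}$$

The second quantity is bounded by the method of mixtures (de la Peña, Klass, & Lai, 2004), applied to the supermartingale of Bercu and Touati (2008). For a fixed vector $z$, inequality (5) gives
$$\mathrm E_{\sigma_t}\exp\big(x_{t,i}\,z\cdot r_t-\tfrac12(z\cdot r_t)^2\big)\le\exp\big(\tfrac12\mathrm E_{\sigma_t}(z\cdot r_t)^2\big).$$
Hence $\mathrm E\exp(z\cdot h_i-\frac12z^{\mathrm T}(W-\kappa I)z)\le1$. Averaging over a centered Gaussian $z$ with covariance $I/\kappa$ yields
$$\mathrm E\Big[\det(W/\kappa)^{-1/2}\exp\big(\tfrac12h_i^{\mathrm T}W^{-1}h_i\big)\Big]\le1.$$
Sum over $i$, apply Jensen's inequality, and use $\ln\det(W/\kappa)\le\operatorname{tr}(W/\kappa-I)$. This gives

$$\mathrm E\max_ih_i^{\mathrm T}W^{-1}h_i\le2\ln n+2Q/\kappa.\tag{19}$$

Let $\Gamma=U^2\ln n+Y^2\Lambda$. Combining (16)–(19), we obtain
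$$Q\le\sqrt{21Q+O(\Gamma)}\,\sqrt{Q/84+O(\Gamma)}+O(\sqrt{\Gamma Q})\le Q/2+O(\sqrt{\Gamma Q}+\Gamma).$$
As $Q$ is finite, $Q=O(\Gamma)$. Now (15) gives (10).

*The case $K=0$.* For $k\le n$ the claim is contained in (10). For $k>n$, take the algorithm for $n$ outputs and average it over the $2^n$ sign changes of the output coordinates. By convexity the bound still holds. The averaged algorithm predicts zero in every coordinate in which all past outputs were zero.

The actual outputs span at most $n$ dimensions. By the Gram–Schmidt process we can map them on-line and isometrically into $\mathbf R^n$, so that the outputs seen so far always span a coordinate subspace. The prediction of the averaged algorithm lies in this subspace and can be mapped back. The mapped sequence is in $\mathcal S(U,0)$, and the two loss matrices have the same norm. □

We close by noting that the proof of (10) applies to other pairs of norms. Let the inputs lie in the unit ball of a norm $\|\cdot\|_X$ such that $\mathrm E\|\sum_td_t\|_X^2\le D\sum_t\mathrm E\|d_t\|_X^2$ for all martingale differences $d_t$. Replace (3) by $|\Omega x|\le U\|x\|_X$. The left-hand side of (17) equals $\langle M,\Omega\sum_tx_tr_t^{\mathrm T}\rangle$. Applying the assumption to each column of the sum bounds its expectation by $U\sqrt{D\Lambda Q}$. The loss in the worst direction is then $O((DU^2+K)\ln(2k))$. For the $p$-norm with $p\ge2$ one can take $D=p-1$.

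Two questions are left open. We do not have an efficient algorithm that attains (10) for all $k$, and we do not know whether the factor $\ln(2k)$ in front of $K$ is needed.

## Appendix A: The factor $\log^2k$ is necessary

We prove the second part of Theorem 5. The use of the kernel $1/(t-i)$ follows the counterexample of Nazarov, Pisier, Treil, and Volberg (2002) for the vector Carleson embedding. We place it on a binary tree, so that a learner who knows the direction can guess the path by a halving argument (Littlestone, 1988).

Fix $\ell\ge3$ and a prime $q$ with $3\ell^3\le q\le6\ell^3$. A *node* is a sequence $\nu=(\delta_1,\dots,\delta_t)$ of signs with $1\le t\le\ell$. Let $k=\ell q^2$, and divide the coordinates into $\ell$ blocks, each indexed by $\mathbf F_q^2$. Let $s(\nu)$ be the unit vector in block $t$ that equals $q^{-1/2}$ on the graph of the polynomial $\sum_i\delta_iz^{i-1}$ and is zero elsewhere. Two different such polynomials agree at fewer than $\ell$ points. Hence the vectors of different nodes have inner product between 0 and $1/(3\ell^2)$.

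The set $\mathcal S$ has one sequence for each choice of signs $\delta_1,\varepsilon_1,\dots,\delta_\ell,\varepsilon_\ell$. Write $\nu_t=(\delta_1,\dots,\delta_t)$. The input $x_t$ lists the signs $\delta_i$ and $\varepsilon_i$ for $i<t$. The output is
$$y_t=\delta_tc_t,\qquad\text{where}\quad c_t=\sum_{i<t}\frac{\varepsilon_is(\nu_i)}{t-i}.$$
Thus $c_t$ is known at trial $t$, and only its sign has to be predicted.

*Predicting all directions together.* Let the signs be independent and fair, and consider the unit vector $v=\ell^{-1/2}\sum_i\varepsilon_is(\nu_i)$. Given $x_t$ and $\delta_t$, the error $y_t-\hat y_t$ is determined, and the mean of $v$ is $v_t=\ell^{-1/2}\sum_{i<t}\varepsilon_is(\nu_i)$. Applying Jensen's inequality and then averaging over $\delta_t$, we get
$$\mathrm E\big(v\cdot(y_t-\hat y_t)\big)^2\ge\mathrm E(\delta_t\,v_t\cdot c_t-v_t\cdot\hat y_t)^2\ge\mathrm E(v_t\cdot c_t)^2\ge(\ln t)^2/\ell.$$
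So every algorithm has, on some sequence, a loss matrix of norm at least $\frac12\ln^2(\ell/2)$.

*Predicting one direction.* Fix a unit vector $u$ and put $\alpha(\nu)=u\cdot s(\nu)$. The Gram matrix of any $3\ell^2$ or fewer of the vectors $s(\nu)$ has norm at most 2, so the sum of $\alpha(\nu)^2$ over these nodes is at most 2. Call a node *heavy* if $|\alpha(\nu)|\ge1/\ell$. It follows that there are fewer than $3\ell^2$ heavy nodes, and that the sum of $\alpha(\nu)^2$ over all of them is at most 2.

The *mass* of a node is the sum of $\alpha^2$ over the heavy nodes in its subtree, itself included. At trial $t$, guess the value of $\delta_t$ that leads to the child of larger mass, and predict this guess times $u\cdot c_t$. Let $t_1<t_2<\cdots$ be the trials with a wrong guess, and put $t_0=1$. The total loss is $4|z|^2$, where $z=(u\cdot c_{t_j})_{j\ge1}$. We bound $|z|$ by splitting the terms of the sums $u\cdot c_t$ into groups.

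Each wrong guess at least halves the mass. So the heavy nodes $\nu_i$ with $t_j\le i<t_{j+1}$ satisfy $\sum_i\alpha(\nu_i)^2\le2^{1-j}$. They contribute to $z$ only at trials $t\ge t_{j+1}$. The matrix $(1/(t-i))$ with $t\ge t_{j+1}>i$ is, after reordering its columns, a submatrix of the Hilbert matrix. Its norm is at most $\pi$ by Hilbert's inequality. Thus this group contributes a vector of norm at most $\pi2^{(1-j)/2}$.

The nodes that are not heavy contribute at most $(1+\ln\ell)/\ell$ to each coordinate of $z$, and hence a vector of norm at most 2. Therefore
$$|z|\le\pi\sum_{j\ge0}2^{(1-j)/2}+2<18.$$

After multiplying the outputs by $\sqrt M/36$, each direction can be predicted with loss at most $M$. Since $k\le36\ell^7$, the lower bound above is of order $M(\ln k)^2$. For a general large $k$, use the largest $\ell$ with $36\ell^7\le k$ and pad the outputs with zeros. For the remaining small values of $k$, a single trial whose first output is $\pm\sqrt M$ suffices. □
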